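# Predicting Glauber Dynamics in Low-Rank Ising Models: The Sign of the Spikes Decides

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ising models with few outlier eigenvalues can often be sampled efficiently even when the Glauber dynamics needs exponential time to mix. We ask whether the dynamics itself can be predicted: given a starting configuration and a time $t$ written in binary, can one sample the state after $t$ steps? The answer depends on the sign of the outliers. With three negative eigenvalues and no other interaction, prediction is PSPACE-hard, even for models whose equilibrium is solved by dynamic programming. With five, it is PSPACE-hard to approximate the relaxation time within a factor $2^n$. For positive semidefinite interactions of any fixed rank and polynomial size, both problems have polynomial time algorithms. These algorithms also allow a high-temperature bulk when the individual couplings are $O(\log n)$.

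The lower bound uses a sum of three squares to make the dynamics play a jumping puzzle in the plane. The algorithms come from a general method for fast-forwarding reversible chains that decompose into rapidly mixing pieces, based on a total variation perturbation bound that is uniform in time.

## 1 Introduction

Given a symmetric matrix $J$ and a field $h$, write
$$p_{J,h}(\sigma)\propto\exp\Big(\tfrac12\langle\sigma,J\sigma\rangle+\langle h,\sigma\rangle\Big),\qquad \sigma\in\{\pm1\}^n,$$
for the associated Ising model. Its Glauber dynamics $P$ repeatedly picks a uniform coordinate and redraws it given the others. The relaxation time $t_{\rm rel}(J,h)$ is the inverse spectral gap of $P$.

The dynamics mixes rapidly when the spectrum of $J$ has diameter below one [EKZ, AJKPV]. Koehler, Lee and Risteski [KLR] showed that a constant number of outlier eigenvalues, although they can make mixing exponentially slow, leave $p_{J,h}$ tractable. Their running time is polynomial in the size of the positive outliers and exponential in the size of the negative ones. They also proved NP-hardness of sampling from $\exp(-\beta n\langle a,\sigma\rangle^2)$. That reduction needs very large integers $a_i$, since small ones are handled by dynamic programming.

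Their algorithm bypasses the dynamics, but in several of their applications the dynamics is itself the object of interest. A Hopfield network stores a memory for as long as it stays out of equilibrium. A statistician running a Gibbs sampler would like to know how long it will remain stuck. This suggests the following problem.

> **Prediction.** Given $J$, $h$, a configuration $\sigma^0$ and an integer $t$ in binary, sample approximately from $P^t(\sigma^0,\cdot)$.

Simulation solves this for polynomial $t$, and an equilibrium sampler solves it beyond the mixing time. All metastable behaviour lies between these two scales. We show that on this range positive spikes remain tractable, while three negative spikes of polynomial size encode arbitrary polynomial-space computation.

Earlier algorithmic work on slowly mixing Ising models concerns polynomial time scales. It covers initialization from data [KLV], locally stationary distributions [LMRRW], and mixing within a phase [PS]. On exponential scales, sharp asymptotics are known for particular mean-field models (e.g. [BBI]). Markov state models approximate long-time dynamics with $L^2$ error bounds [SNS], but those bounds do not address the cost of estimating exponentially small rates. For one negative outlier in the all-ones direction or a delocalized direction, rapidly mixing chains are given in [AKV, MS].

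On the hardness side, Bhatnagar, Bogdanov and Mossel [BBM] proved that diagnosing convergence is PSPACE-complete for chains specified by arbitrary circuits. The closest antecedent of our lower bound is due to Cardinal, Demaine, Eppstein, Hearn and Winslow [CDEHW]. They showed that it is PSPACE-complete to decide whether two hypercube vertices are connected inside a polytope with $O(1)$ facets and polynomial coefficients. In our setting there are no walls, and a single quadratic form must both confine the chain and keep it from drifting downhill.

### 1.1 Main results

Say that a family of matrices or vectors has *polynomial precision* if the entries are integer multiples of $1/N$ and have absolute value at most $N$, for an integer $N=\mathrm{poly}(n)$.

**Theorem 1.1 (Negative spikes).**

1. Consider the models $p(\sigma)\propto\exp(-\|A\sigma\|^2)$, where $A\in\mathbb Q^{3\times n}$ has polynomial precision. Given $A,\sigma^0,t$, it is PSPACE-hard to distinguish the following cases for $\sigma^t\sim P^t(\sigma^0,\cdot)$:
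   - with probability $1-o(1)$, $\ \|A\sigma^t\|^2\ge\|A\sigma^0\|^2-1$;
   - with probability $1-o(1)$, $\ \|A\sigma^t\|^2\le\|A\sigma^0\|^2-n$.

   Hence polynomial time prediction within total variation distance $1/3$ implies $\mathsf{PSPACE}=\mathsf{BPP}$.
2. For $(J,h)$ of polynomial precision with $J\preceq0$ of rank at most five, it is PSPACE-hard to approximate $t_{\rm rel}(J,h)$ within a factor $2^n$.

In the hard instances the energy depends on a constant number of linear forms, each taking polynomially many values. Dynamic programming therefore computes the partition function and samples the equilibrium in polynomial time.

Reversing the sign of $J$ makes both problems easy.

**Theorem 1.2 (Positive spikes).** Suppose we are given $J=J_0+X^\top X$, where $X\in\mathbb R^{d\times n}$, $1\le d\le n$, and $t_{\rm rel}(J_0,g)\le C$ for every field $g$. Let
$$B=\big\lceil n+\|J_0\|_{\rm op}+\|X\|_{\rm op}^2+\|h\|_\infty\big\rceil,\qquad \Delta=\max_{i\ne j}|J_{ij}|.$$
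If $J_0=0$, put $C=n$ and $\Gamma=1$. Otherwise put $\Gamma=Ce^{\Delta}$. For $\varepsilon\in(0,1)$, each of the following can be done in time $B^{O(d)}(\Gamma/\varepsilon)^{O(1)}$.

1. Given any $\sigma^0$ and any $t$, sample within total variation distance $\varepsilon$ of $P^t(\sigma^0,\cdot)$.
2. With probability at least $1-\varepsilon$, output $\hat\tau$ with $|\hat\tau-t_{\rm rel}|\le\varepsilon\,t_{\rm rel}+CB^{O(d)}/\varepsilon$.

Apart from reading $t$, the running time does not depend on it. Part 2 is a multiplicative approximation whenever the chain is slow. We count arithmetic operations; the estimates need only inverse-polynomial relative accuracy, so polynomially many bits suffice.

Theorem 1.2 applies with $C=O(n^2)$ to every $J\succeq0$ with $d$ eigenvalues above one. It also allows a negative part of constant trace, as in [KLR] (Remark D.3). By Theorem 1.1, the dependence on that trace cannot be made polynomial, even for exactly low-rank models, unless $\mathsf{PSPACE}=\mathsf{BPP}$. We leave open the cases of one or two negative spikes, and whether the factor $e^\Delta$ is needed when $J_0\neq0$.

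## 2 Overview of techniques

We first state the tools and then outline the two proofs.

### 2.1 Technical toolkit

**High-temperature models.** The following result supplies the hypothesis on $J_0$.

**Theorem 2.1 ([EKZ, AJKPV]).** If $0\preceq J\preceq(1-1/c)I$, then for every $h$ we have $t_{\rm rel}(J,h)\le cn$, and $p_{J,h}$ has covariance at most $cI$.

If $0\preceq J\preceq I$, scaling $J$ by $1-1/n$ changes the density by a bounded factor, so $t_{\rm rel}=O(n^2)$. This observation is from [KLR].

**Token jumping.** A *token jump* replaces one vertex of an independent set by another vertex, so that the set stays independent.

**Theorem 2.2 ([IDH+, KMM]).** Given a graph $G$ and independent sets $I_0,I_1$ of equal size, it is PSPACE-complete to decide whether token jumps lead from $I_0$ to $I_1$.

**A reflection identity.** The lower bound rests on a short computation, related to the lifting of Delaunay cells to a paraboloid.

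**Lemma 2.3.** Let $m=\pm1$, $v,c\in\mathbb R^2$ and $\rho\in\mathbb R$. Put
$$(m',u',q')=m\,(1,v,\|v\|^2)-2m\,(1,c,\|c\|^2+\rho).$$
Then $m'=-m$, $\ u'=m'(2c-v)$, and $\|u'\|^2-m'q'=2(\|v-c\|^2-\rho)$.

*Proof.* The first two claims are immediate, and $m'q'=2\|c\|^2+2\rho-\|v\|^2$. Now use $\|2c-v\|^2+\|v\|^2=2\|c\|^2+2\|v-c\|^2$. ∎

### 2.2 Proof overview

#### 2.2.1 Negative spikes: a robot in the plane

**Warmup.** Let $m=\sum_i\sigma_i$ with $n$ odd, and take the energy $Km^2$ with $K$ large. Then $m$ alternates between $1$ and $-1$ for an exponentially long time, and only spins equal to $m$ can flip. This model computes nothing, because it does not control which of those spins flips.

**Addressing a spin.** Give spin $i$ a location $c_i$ in the plane, and use two more linear forms to encode the position $v$ of a robot. By Lemma 2.3, flipping spin $i$ reflects the robot through $c_i$ and costs energy $2(\|v-c_i\|^2-\rho_i)$. We choose $\rho_i$ so that the cost is zero when the robot is next to $c_i$, and positive otherwise. The robot then reads and writes the spins by jumping over them.

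For each vertex of $G$ we draw a wire. Wires of adjacent vertices cross at a shared spin, so they cannot be in use simultaneously. These crossings resemble the locking toggles of the motion planning literature [DHL]. The dynamics explores the resulting zero-energy plateau, and it finds a way down exactly when the token jumping instance is solvable.

#### 2.2.2 Positive spikes: regeneration and path sampling

**Warmup.** In the Curie–Weiss model the magnetization is a Markov chain on $n+1$ states, so repeated squaring predicts it. For general $X$, the statistic $X\sigma$ is not Markov, even when $d=1$.

**Making it Markov.** As in [KLR], a noisy copy $y$ of $X\sigma$ splits the model into polynomially many rapidly mixing pieces. We modify the chain so that, at a small inverse-polynomial rate, it redraws its state from the current piece. At these regeneration times, $y$ is a Markov chain on few states. The modification is used exponentially often, so a coupling cannot justify it. However, it changes the Dirichlet form only by a factor $1+\zeta$. Lemma C.2 turns this into a total variation bound on every time scale.

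**Learning the small chain.** Its transition probabilities can be exponentially small. We estimate them by growing trajectories in both time directions from a step that changes $y$, in the spirit of transition path sampling [BCDG]. As in graph sparsification [BK], a conductance need only be accurate relative to the best route between its endpoints. Our importance weights are bounded on exactly that scale.

## 3 Applications

**Hopfield networks.** Let $J=\frac\beta n\sum_{j\le d}\eta_j\eta_j^\top$, with arbitrary patterns $\eta_j\in[-1,1]^n$ and $\beta,\|h\|_\infty\le\mathrm{poly}(n)$. From any cue, we sample the state of the network at any later time in time $n^{O(d)}\varepsilon^{-O(1)}$. For $\pm1$ patterns and no field, one could instead lump exchangeable neurons into a chain on $n^{O(2^d)}$ states. Generic patterns or fields destroy that symmetry.

**Expanders and spin glasses.** Consider the ferromagnet on a regular graph with adjacency eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, at inverse temperature $\beta\le\min\{1,1/(\lambda_2-\lambda_n)\}$. Theorem 1.2 applies with $d=1$, for polynomially bounded fields of arbitrary signs. With high probability it also applies to the Sherrington–Kirkpatrick model with disorder strength below $1/4$ and any fixed ferromagnetic interaction.

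**Gibbs samplers for posteriors.** The two-component Gaussian mixture posterior of [KLR] is positive semidefinite, with rank at most the data dimension. In fixed dimension, its Gibbs sampler can therefore be predicted on any polynomially bounded data. In contrast, the model in Theorem 1.1(1) is the posterior of a uniform sign vector after three linear measurements with Gaussian noise. Both posteriors are easy to sample, but the second Gibbs sampler is PSPACE-hard to predict.

## Overview of Appendix

Appendix A fixes notation, and Appendix B proves Theorem 1.1. Appendix C gives the general fast-forwarding theorem, from which Appendix D deduces Theorem 1.2. Auxiliary symbols are local to each appendix.

## A Notation and definitions

For symmetric conductances $c\ge0$ on a finite set, write $\nabla f=f(x)-f(x')$ and
$$\mathcal E_c(f,g)=\sum_{\{x,x'\}}c(x,x')\,\nabla f\,\nabla g,\qquad \mathcal E_c(f)=\mathcal E_c(f,f).$$
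A chain $Q$ reversible for $\pi$ has conductances $\pi(x)Q(x,x')$ and Dirichlet form $\mathcal E_Q$. Its relaxation time is $\sup_f\mathrm{Var}_\pi(f)/\mathcal E_Q(f)$.

We write $\mathcal E_\mu$ for the form of the Glauber dynamics of $\mu$. Its conductances are $\frac1n\frac{\mu(\sigma)\mu(\sigma')}{\mu(\sigma)+\mu(\sigma')}$ on hypercube edges. Thus $\mathcal E_\mu(f)$ is increasing, homogeneous and concave in $\mu$.

## B Computational hardness with negative spikes

### B.1 A jumping puzzle

Let $G$ be a graph on $[N]$ with $N\ge2$. Fix $s\in[N]$ and put $L=\binom N2$. In $\mathbb Z^2$, call the strip between columns $g$ and $g+1$ *gap* $g$.

Draw $N$ *wires*, one for each vertex, from column $1$ to column $L+3$ in rows $1,\dots,N$. In each of the gaps $1,\dots,L$, two wires in adjacent rows trade places by diagonal steps, and the other wires step horizontally. Arrange, as in bubble sort, that every two wires cross exactly once. In gaps $L+1$ and $L+2$ all steps are horizontal. Join the ends of the wires by two *hub paths*:
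$$(1,1),(0,1),(1,2),(0,2),\dots,(1,N)$$
and
$$(L+3,1),(L+4,1),(L+3,2),(L+4,2),\dots,(L+3,N).$$

A *site* is the midpoint of a drawn step. Place $2s$ coins at each hub site, two coins at each crossing of wires that are nonadjacent in $G$, and one coin at every other site. A coin is *full* or *empty*. The *load* of a site is its number of full coins.

A robot stands at a point $v\in\mathbb Z^2$. In a *move*, it picks a coin at a site $c$ for which $v$ is a nearest lattice point, and jumps to $2c-v$. A rightward jump needs an empty coin and fills it. A leftward jump needs a full coin and empties it. Every move can be undone. We say the robot is *in a hub* if its column is at most $1$ or at least $L+3$.

We next define standard positions. Let $I$ be independent. Suppose either that $|I|=s$ and $v$ is on the right hub path, or that $|I|=s-1$ and $v$ is on the left hub path. Consider the flow in which:

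- each wire of $I$ carries one unit rightward, and the other wires carry nothing;
- $s$ units enter at $(1,1)$, $s-1$ units leave at $(L+3,1)$, and one unit leaves at $v$.

Since the hubs are paths, this determines the flow on their steps, where it has absolute value at most $s$. Give each wire site a load equal to the total flow through it. Give each hub site the load $s$ plus its rightward flow. At each site, fill the lowest-numbered coins. Write $\mathsf S_I$ for this position when $|I|=s$ and $v=(L+3,1)$.

**Lemma B.1.**

1. If $I'$ is a token jump away from $I$, then $\mathsf S_{I'}$ is reachable from $\mathsf S_I$.
2. Consider any sequence of moves from $\mathsf S_I$. Whenever the robot is in a hub, there is an independent set $I'$ such that the load of each wire site is the number of wires of $I'$ through it. This set changes only when the robot passes between the hubs along a wire $j$. It loses $j$ on a leftward passage and gains $j$ on a rightward passage.

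Consequently $\mathsf S_{I_1}$ is reachable from $\mathsf S_{I_0}$ if and only if token jumps lead from $I_0$ to $I_1$.

*Proof.* For part 1, let $I'=I-i+j$. The robot follows the right hub path to wire $i$ and traverses that wire. It then follows the left hub path to wire $j$, traverses it, and returns to $(L+3,1)$. It always uses the last full coin or the first empty one. On the hub paths the positions are standard, so the loads are feasible. Wire $j$ can be traversed because its crossings with the wires of $I-i$ have two coins.

For part 2, observe that a point of a wire outside the hubs is a nearest lattice point only to the sites of its own two steps. So between visits to the hubs, the robot stays on one wire $j$. If it returns to the hub it left, the loads are unchanged. Otherwise all loads along $j$ rise by one, or all fall by one. The single coin of $j$ in gap $L+2$ forces $j\notin I'$ in the first case and $j\in I'$ in the second. The single coins at crossings of adjacent vertices keep $I'$ independent. ∎

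### B.2 The energy

Give each coin $i$ a spin $\sigma_i$. A coin in gap $g$ is empty when $\sigma_i=(-1)^g$. Let $c_i$ be its site, and let $\rho_i\in\{\frac14,\frac12\}$ be the squared distance from $c_i$ to $\mathbb Z^2$. Add an *anchor* spin $\sigma_0$, and define linear forms
$$(m,u,q)(\sigma)=\sigma_0\,(m_0,u_0,q_0)+\sum_{i\ge1}\sigma_i\,\big(1,\;c_i,\;\|c_i\|^2+\rho_i\big).$$
Call $\sigma$ *valid at* $v\in\mathbb Z^2$ if $(m,u,q)=(-1)^{v_1}(1,v,\|v\|^2)$.

Let $\sigma^0$ encode the coins of $\mathsf S_{I_0}$, with anchor $+1$. Choose $(m_0,u_0,q_0)$ so that $\sigma^0$ is valid at $(L+3,1)$. We may assume $|m_0|\ge2$: otherwise, first add three coins with spin $+1$ at the unreachable site $(-\frac52,1)$.

Let $n$ be the number of spins. Let $M=\mathrm{poly}(n)$ be an integer bounding $|m|$ and $|q|$ on the hypercube. Define
$$E=\|u\|^2-mq+n^2M^2(m^2-1),\qquad A\sigma=\Big(nu,\ \ n^2Mm-\frac q{2M}\Big)\in\mathbb R^3 .$$
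Then $E$ takes values in $\frac14\mathbb Z$, and $A$ has polynomial precision. Expanding the square gives
$$\|A\sigma\|^2=n^2E(\sigma)+n^4M^2+\theta(\sigma),\qquad \theta=\frac{q^2}{4M^2}\in[0,\tfrac14].\tag{1}$$

**Lemma B.2.** Let $\sigma$ be valid at $v$, so that $E(\sigma)=0$. A flip that is a legal move for a robot at $v$ gives a state valid at the robot's new position. Every other flip gives $E\ge1$.

*Proof.* Flipping the anchor, or a coin with $\sigma_i=-m$, gives $|m|\ge3$. Hence $E\ge8n^2M^2-M^2\ge1$.

If $\sigma_i=m$, Lemma 2.3 shows that the new energy is $2(\|v-c_i\|^2-\rho_i)$. This is a nonnegative integer, and it vanishes exactly when $v$ is a nearest lattice point to $c_i$. In that case $2c_i-v$ lies in an adjacent column, and the same lemma shows that the new state is valid there. Finally, for such a coin, the condition $\sigma_i=m=(-1)^{v_1}$ says that the coin is empty if it lies to the right of $v$, and full if it lies to the left. ∎

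### B.3 Proof of Theorem 1.1(1)

Take an instance $(G,I_0,I_1)$ of Theorem 2.2 with $|I_0|=s$. Add to $G$ a vertex $*$ adjacent to all vertices outside $I_1$, and build the puzzle for the enlarged graph. Let $v^*$ be the point of wire $*$ in column $L+2$.

**The robot can reach $v^*$ if and only if the instance is solvable.** If it is solvable, the robot reaches $\mathsf S_{I_1}$, goes left along any wire of $I_1$, and goes right along wire $*$.

Conversely, consider the first arrival at $v^*$. No passage along wire $*$ has occurred, and its coin in gap $L+2$ is still empty. So the robot came from the left hub, where the set $I'$ of Lemma B.1 had size $s-1$. It has raised the load at every crossing of wire $*$, so $*$ has no neighbour in $I'$. Thus $I'\subset I_1$, and $I_1$ is at most one token jump from the set held at the last visit to the right hub.

**The trap.** Before fixing the anchor, add one more spin with $c_i=v^*$, $\rho_i=\frac12$ and initial value $(-1)^{v^*_1}$. By the proof of Lemma B.2, flipping it from a state valid at $v$ gives $E=-1$ if $v=v^*$, and $E\ge1$ otherwise.

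Let $t=5^n$. By (1), in any state the probability that the next step increases $E$ is at most $e^{(1-n^2)/4}$. So with probability $1-o(1)$, the dynamics agrees for $t$ steps with the chain in which such steps are suppressed. We analyse that chain. Let $\mathcal V$ be the set of states reachable from $\sigma^0$ by legal moves.

If the instance is unsolvable, the chain stays in $\mathcal V$, where $E=0$.

If it is solvable, view $\mathcal V$ as an electrical network with vertex weights $e^{-\theta}\le1$, in which trap flips lead to an absorbing vertex. The network is connected, and each edge has conductance at least $e^{-1/4}/(2n)\ge1/(3n)$. The expected absorption time is at most the total weight times the effective resistance from $\sigma^0$ to the absorbing vertex. This is at most $2^n\cdot3n2^n=o(t)$. Hence $E(\sigma^t)\le-1$ with probability $1-o(1)$.

Equation (1) now gives the two cases of the theorem. ∎

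### B.4 Proof of Theorem 1.1(2)

Use the puzzle for $G$ itself, without a trap, and assume $I_0\neq I_1$. In this subsection $\sigma^1$ encodes the coins of $\mathsf S_{I_1}$, and agrees with $\sigma^0$ on the remaining spins. Define $\mathcal V$ as above.

The total load in gap $L+2$ equals $s$ only when the robot is in the right hub. So Lemma B.1 shows that $\sigma^1\in\mathcal V$ if and only if the instance is solvable. We may assume $E(\sigma^1)=0$, since otherwise the answer is known to be negative.

Choose an integer $D=\mathrm{poly}(n)$ with $D\ge2\max|E|+1$. Add two spins, written as bits $b_0,b_1\in\{0,1\}$, and set
$$F=E(\sigma)+D\sum_{j=0,1}b_j\ell_j(\sigma),\qquad \ell_j(\sigma)=2\,\mathrm{dist}_{\rm Ham}(\sigma,\sigma^j)-1 .$$
Each $\ell_j$ is affine, with $|\ell_j|\le2n$. Since $b_j^2=b_j$,
$$\Big(2n^3Db_j+\frac{\ell_j}{4n}\Big)^2-4n^6D^2b_j=n^2Db_j\ell_j+\frac{\ell_j^2}{16n^2}.$$
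Add the left-hand sides for $j=0,1$ to $\|A\sigma\|^2$. This defines an Ising model $\mu$ of polynomial precision, with $J\preceq0$ of rank at most five, whose density is within a constant factor of being proportional to $e^{-n^2F}$.

Let $z_j$ be the state with $\sigma=\sigma^j$, $b_j=1$ and $b_{1-j}=0$. Then $F(z_j)=-D$. Every other state with a bit on has $F\ge D-\max|E|\ge1$. States with both bits off have $F=E\ge1-D$. Thus $\mu(z_0)$ and $\mu(z_1)$ are bounded below by a constant.

**Unsolvable instances.** Identify $\mathcal V$ with the corresponding states having both bits off. The set $\mathcal V\cup\{z_0\}$ omits $z_1$, and every edge leaving it ends at a state with $F\ge1$. Its indicator function shows that $t_{\rm rel}\ge2^{-O(n)}e^{n^2(D+1)}$.

**Solvable instances.** We claim that every state $x$ has a path to $z_0$ on which $F\le F(x)+D$. First switch off each bit $b_j$ for which $\sigma\ne\sigma^j$. This does not raise $F$, and it ends at $z_0$, at $z_1$, or at a state with both bits off. From $z_1$, travel through $\mathcal V$, where $F=0$. From a state with both bits off, travel to $\sigma^0$ in any way, using $D\geq2\max|E|$. This proves the claim.

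We may take the path to be simple. It then has at most $2^{n+2}$ edges, each of conductance $\Omega(\mu(x)e^{-n^2D}/n)$. By Cauchy–Schwarz,
$$\mathrm{Var}_\mu f\le\sum_x\mu(x)\big(f(x)-f(z_0)\big)^2\le2^{O(n)}e^{n^2D}\,\mathcal E_\mu(f).$$
The two bounds on $t_{\rm rel}$ differ by a factor $e^{n^2-O(n)}$. ∎

## C Fast-forwarding a decomposable chain

We use a partition of the state space, as in [MR], but assume nothing about mixing between the pieces.

Let $Q$ be a finite irreducible chain with nonnegative spectrum, reversible for $\pi$. Let $H\ge\max\{1,\log(1/\min\pi)\}$. Each state has one of $k\ge2$ *labels*. Let $w_y>0$ be the stationary probability of label $y$, and let $\pi_y$ be the conditional law given that label. Let $\phi(y,z)$ be the probability that a stationary step goes from label $y$ to label $z$. We make two assumptions.

- **(A1)** For some $\Lambda\geq1$ and all $f$, $\ \sum_yw_y\mathrm{Var}_{\pi_y}f\le\Lambda\,\mathcal E_Q(f)$.
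- **(A2)** For every $\alpha\in(0,1)$, each of the following takes time $\mathsf T\alpha^{-O(1)}$:
  - simulating a step, computing a label, and listing $\mathcal A=\{(y,z):y\ne z,\ \phi(y,z)>0\}$;
  - estimating $w_y$, or $\phi(y,z)$ for $(y,z)\in\mathcal A$, with relative error and failure probability at most $\alpha$;
  - sampling within total variation distance $\alpha$ from $\pi_y$, or from a stationary step conditioned on its labels $(y,z)\in\mathcal A$.

**Theorem C.1.** In time $\mathsf T\cdot\mathrm{poly}(k,\Lambda,H,1/\varepsilon,\log t)$, one can sample within distance $\varepsilon$ of $Q^t(x,\cdot)$, for any $x$. In time $\mathsf T\cdot\mathrm{poly}(k,\Lambda,H,1/\varepsilon)$, one can estimate $t_{\rm rel}(Q)+4\Lambda/\varepsilon$ within a factor $e^{\varepsilon}$, with probability $1-\varepsilon$.

### C.1 Stability under changes of rates and of time

A *network* $(c,m)$ consists of conductances $c$ and positive masses $m$ on a finite set $V$. Its *resolvent* is the Markov kernel $R$ for which $u=Rf$ solves
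$$\mathcal E_c(u,g)+\langle u-f,g\rangle_m=0\quad\text{for all }g.$$
It gives the law, at an exponential time of mean one, of the walk with rates $c(x,x')/m(x)$.

The next bound is unchanged when the masses are rescaled, so it holds on every time scale. Its proof combines an entropy estimate in the style of Nash with a Caccioppoli inequality.

**Lemma C.2.** Let $(c,m)$ be connected, and let $H\ge\max\{1,\log(m(V)/\min m)\}$. Suppose that $(c',m')$ satisfies $\mathcal E_{|c-c'|}\le\zeta\mathcal E_c$ and $|m-m'|\le\zeta m$, where $\zeta\le\frac12$. Then for every $x$,
$$d_{\rm TV}\big(R(x,\cdot),R'(x,\cdot)\big)\le3\zeta H.$$

*Proof.* Scale all conductances and masses by a common factor so that $m(V)=1$. The density $p=R(x,\cdot)/m$ is positive, and it satisfies
$$\mathcal E_c(p,g)+\langle p,g\rangle_m=g(x)\quad\text{for all }g.$$
Put $r=\sqrt p$ and take $g=\log p$. Since $\langle p,\log p\rangle_m\ge0$,
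$$4\mathcal E_c(r)\le\mathcal E_c(p,\log p)\le\log p(x)\le H.$$

Let $|f|\le1$ and $u=R'f$, so that $|u|\le1$. Test the equation for $p$ against $u$, test the equation for $u$ against $p$, and subtract:
$$R'f(x)-Rf(x)=(\mathcal E_c-\mathcal E_{c'})(p,u)+\langle p,u-f\rangle_{m-m'}.\tag{2}$$
The last term has absolute value at most $2\zeta$.

On an edge $\{a,b\}$ we have the identities
$$\nabla p\,\nabla u=2\nabla r\,\nabla(ru)-\big(u(a)+u(b)\big)(\nabla r)^2,$$
$$(\nabla(ru))^2=\nabla u\,\nabla(pu)+u(a)u(b)(\nabla r)^2 .$$
The first gives $|\nabla p\nabla u|\le(\nabla(ru))^2+3(\nabla r)^2$. So the first term on the right of (2) has absolute value at most $\zeta\big(\mathcal E_c(ru)+3\mathcal E_c(r)\big)$.

The second identity, the equation for $u$, and the bound $(f-u)u\le\frac14$ give
$$(1-\zeta)\mathcal E_c(ru)\le\mathcal E_{c'}(ru)\le\langle f-u,pu\rangle_{m'}+\mathcal E_{c'}(r)\le(1+\zeta)\frac{1+H}4 .$$
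Altogether, $|R'f(x)-Rf(x)|\le\zeta(\frac{11}4+\frac32H)\le6\zeta H$. ∎

**Lemma C.3.** Let $D=\lceil H\rceil+1$. For integers $t\ge8D^2$ and $s\ge0$,
$$d_{\rm TV}\big(Q^s(x,\cdot),Q^t(x,\cdot)\big)\le9D^2\,\frac{|s-t|}t .$$

*Proof.* We may assume $s\in\mathcal I=[3t/4,5t/4]$, since otherwise the bound exceeds one. Fix $|f|\le1$. With $(\lambda_j,\psi_j)$ the orthonormal eigenpairs of $Q$, put
$$F(z)=\sum_{\lambda_j>0}\lambda_j^z\,\langle f,\psi_j\rangle_\pi\,\psi_j(x).$$
At positive integers, $F(z)=Q^zf(x)\in[-1,1]$. For $\Re z\ge0$, Cauchy–Schwarz gives $|F(z)|\le\pi(x)^{-1/2}\le e^{H/2}$.

The $j$th Taylor coefficient of $F$ at $t$ is therefore at most $e^{H/2}t^{-j}$ in absolute value. So on $\mathcal I$, the Taylor polynomial $F_D$ of degree $D$ satisfies $|F-F_D|\le1$ and $|F'-F_D'|\le1/t$.

We finish with the classical Ehlich–Zeller argument. Let $M=\max_{\mathcal I}|F_D|$. Markov's inequality for polynomials gives $|F_D'|\le4D^2M/t\le M/2$ on $\mathcal I$. Since $|F_D|\le2$ at the integers of $\mathcal I$, we get $M\le2+M/2$. Hence $M\le4$, and $|F'|\le17D^2/t$ on $\mathcal I$. ∎

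### C.2 Estimating the chain on labels

For $\gamma\in(0,1]$, let $S=\gamma(\gamma I+I-Q)^{-1}$. This kernel runs $Q$ for $T$ steps, where $\Pr(T=j)=\gamma(1+\gamma)^{-j-1}$ for $j\geq0$. In particular $\Pr(T=1)\ge\gamma/4$ and $\mathbb ET^2\le3/\gamma^2$.

Let $U$ be the kernel sending a state to its label, and let $W$ be the kernel sending a label $y$ to a sample from $\pi_y$. The chain $K=WSU$ on labels is reversible for $w$. Its conductance $c(y,z)$ is the probability that a stationary trajectory of length $T$ starts with label $y$ and ends with label $z$. Thus $c\ge\gamma\phi/4$.

**Lemma C.4.** Let $\zeta\le\frac12$. In time $\mathsf T\cdot\mathrm{poly}(k,1/\gamma,1/\zeta,1/\varepsilon)$ we can compute a network $(\hat c,\hat w)$ such that, with probability $1-\varepsilon/4$,
$$\mathcal E_{|\hat c-c|}\le\zeta\,\mathcal E_c,\qquad|\hat w-w|\le\zeta w .$$

*Proof.* The estimate $\hat w$ comes from (A2). For $y\ne z$, let $b(y,z)$ be the maximum, over label paths from $y$ to $z$, of the smallest value of $\phi$ on the path. Cauchy–Schwarz along an optimal simple path gives $b(y,z)(g_y-g_z)^2\le k\,\mathcal E_\phi(g)$. Therefore
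$$\mathcal E_b\le k^3\mathcal E_\phi\le(4k^3/\gamma)\,\mathcal E_c.\tag{3}$$

Suppose first that (A2) provides exact samples and values. Draw $T$, and output zero if $T=0$. Otherwise choose $j\in[T]$ and a pair in $\mathcal A$ uniformly. Draw $(x_{j-1},x_j)$ as a stationary step with that pair of labels. Extend it to a trajectory $x_0,\dots,x_T$ by running $Q$ forward from $x_j$ and backward from $x_{j-1}$.

Let $y_0,\dots,y_T$ be the labels along the trajectory. By reversibility, its density with respect to a stationary trajectory of length $T$ is
$$\rho=\frac1{T|\mathcal A|}\sum_{j:\,y_{j-1}\ne y_j}\frac1{\phi(y_{j-1},y_j)} .$$
This is positive whenever $y_0\ne y_T$. So for $y\ne z$, the variable
$$Y_{yz}=\mathbf 1[y_0=y,\ y_T=z]/\rho$$
has mean $c(y,z)$.

Any label sequence from $y$ to $z$ contains a change of label with $\phi\le b(y,z)$. Hence $Y_{yz}\le Tk^2b(y,z)$, and $\mathbb EY_{yz}^2\le3k^4b(y,z)^2/\gamma^2$. Put $\alpha=\zeta\gamma/(16k^3)$. By Chebyshev's inequality, an average of $O(k^6/(\varepsilon\gamma^2\alpha^2))$ copies is within $\alpha b(y,z)$ of $c(y,z)$ for all pairs, with probability $1-\varepsilon/8$. We use one estimate for each unordered pair.

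Now replace $\phi$ by estimates of relative error $\zeta/4$. This changes each $Y_{yz}$ by at most the same relative error. So $|\hat c-c|\le\zeta c/4+2\alpha b$, and (3) gives the claim.

Finally, take the accuracy in (A2) small enough that all samples can be coupled to exact ones, and truncate the geometric times. With polynomial overhead, these changes add at most $\varepsilon/8$ to the failure probability. ∎

### C.3 Proof of Theorem C.1

**Prediction.** With $D$ as in Lemma C.3, set
$$\ell=\big\lceil2(36D^2/\varepsilon)^2\big\rceil,\qquad\zeta=\frac{\varepsilon}{24\ell H},\qquad\gamma=\frac\zeta\Lambda .$$
If $t\le\ell/\gamma$, simulate the chain. Otherwise let $\kappa=\ell/t<\gamma$. Let $R=\kappa(\kappa I+I-Q)^{-1}$, which is the resolvent for the conductances of $Q$ and the masses $\kappa\pi$.

The kernel $R^\ell$ runs $Q$ for a random time with mean $t$ and variance at most $2t^2/\ell$. By Lemma C.3, it is within $\varepsilon/4$ of $Q^t$. It remains to implement $R$ from an arbitrary state.

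Let $\Pi=UW$ and $\eta=\gamma-\kappa$. Add the regeneration conductances $\eta\,\pi(x)\Pi(x,x')$. Their Dirichlet form is $\eta\sum_yw_y\mathrm{Var}_{\pi_y}$, which is at most $\zeta\mathcal E_Q$ by (A1). By Lemma C.2, $R$ is within $3\zeta H$ of
$$R'=\kappa\big(\gamma I+I-Q-\eta\Pi\big)^{-1}=\theta\sum_{j\ge0}(1-\theta)^jS(\Pi S)^j,\qquad\theta=\kappa/\gamma .$$
For $j\ge1$ we have $S(\Pi S)^j=SUK^{j-1}WS$. Therefore
$$R'=\theta S+(1-\theta)\,SU\,G\,WS,\qquad G=\theta\big(I-(1-\theta)K\big)^{-1}.\tag{4}$$

The kernel $G$ is the resolvent of the connected network $(c,\frac\kappa\eta w)$. Replace it by the resolvent of $(\hat c,\frac\kappa\eta\hat w)$, which we compute by inverting a rational $k\times k$ matrix. By Lemmas C.4 and C.2, this costs a further $3\zeta H$. All the other factors in (4) can be sampled directly.

Over $\ell$ repetitions, these errors total $6\ell\zeta H=\varepsilon/4$. The remaining $\varepsilon/2$ covers the failure of Lemma C.4, inexact samples from $\pi_y$, and truncation of the geometric times.

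**Relaxation time.** Now take $\zeta=\varepsilon/4$ and $\gamma=\zeta/\Lambda$. The positive semidefinite operators $K$ and $S^{1/2}\Pi S^{1/2}$ have the same nonzero eigenvalues. By (A1) and the identity $S(I-Q)=\gamma(I-S)$,
$$I-S\ \preceq\ I-S^{1/2}\Pi S^{1/2}=(I-S)+S^{1/2}(I-\Pi)S^{1/2}\ \preceq\ (1+\zeta)(I-S).$$
Since $t_{\rm rel}(S)=1+\gamma t_{\rm rel}(Q)$, the number $t_{\rm rel}(K)/\gamma$ is within a factor $1+\zeta$ of $t_{\rm rel}(Q)+1/\gamma$. The relaxation time of the explicit network $(\hat c,\hat w)$ is within a factor $\frac{1+\zeta}{1-\zeta}$ of $t_{\rm rel}(K)$. We compute it and divide by $\gamma$. ∎

## D Prediction with positive spikes

Write $\mu=p_{J,h}$ and assume $n\ge2$. Then $\log(1/\min\mu)\le3B^2$. We may assume $\varepsilon\ge2^{-n}$, since otherwise we can work with the full transition matrix. The crude bound $t_{\rm rel}\le2n^2/\min\mu$ shows that the chain is within $2^{-n}/8$ of equilibrium after $t_{\max}=e^{O(B^2)}$ steps. So, at a cost of $\varepsilon/4$, we may assume $t\le t_{\max}$.

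### D.1 The extended chain

Let $R=aB$, where $a\ge2$ is a large integer constant, and let $\delta=1/(3RB^2)$. Round the entries of $X$ to multiples of $\delta$, obtaining $\tilde X$. For every $\sigma$,
$$\|\tilde X\sigma\|\le R,\qquad\big|\,\|X\sigma\|^2-\|\tilde X\sigma\|^2\big|\le1 .$$

The labels are the $k=B^{O(d)}$ points of $\mathcal G=\delta\mathbb Z^d\cap[-2R,2R]^d$. On $\{\pm1\}^n\times\mathcal G$, put
$$\pi(\sigma,y)\propto\mu(\sigma)\,e^{-\|\xi\|^2/2},\qquad\xi=y-\tilde X\sigma .$$
This is a discrete version of the Hubbard–Stratonovich measure used in [KLR]. We can take $H=\mathrm{poly}(B)$. Expanding the square gives
$$\pi(\sigma,y)\propto e^{-\|y\|^2/2}\,\exp\Big(\tfrac12\langle\sigma,J_0\sigma\rangle+\langle h+\tilde X^\top y,\sigma\rangle\Big)\,\chi(\sigma),\tag{5}$$
where $\chi$ is explicit and takes values in $[e^{-1/2},e^{1/2}]$.

The chain $Q$ makes each of the following moves with probability $\frac12$.

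- *Spin move.* Make a Glauber step for $\mu$, and change $y$ so that $\xi$ stays fixed.
- *Label move.* Choose a uniform coordinate of $y$, and one of the two matchings of $\delta\mathbb Z$ into adjacent pairs. Resample that coordinate from $\pi$ within its pair.

Moves that would leave $\mathcal G$ are rejected. The kernel $Q$ is an average of conditional expectations, so it is reversible with nonnegative spectrum. It is also irreducible.

Call a state *inner* if $\|\xi\|_\infty\le R$. No spin move from an inner state is rejected. In the coordinates $(\sigma,\xi)$, the inner states form a product set. On this set $\pi$ is proportional to $\mu\otimes\nu$, where $\nu$ is a truncated discrete Gaussian.

Put $\omega=ke^{-R^2/2}$. For each $\sigma$, the inner values of $\xi$ have total Gaussian weight at least $1$, and the others have total weight at most $\omega$. Therefore:

- the states that are not inner have $\pi$-mass at most $\omega$;
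- $\pi\ge(\mu\otimes\nu)/(1+\omega)$ on inner states;
- the spin marginal $\pi^\sigma$ is within a factor $1+\omega$ of $\mu$.

Since $\log k=O(B^2\log a)$, we can choose $a$ so that $2t_{\max}k\omega/\min\mu\le2^{-n}/4$.

**Lemma D.1.** Assumption (A1) holds with $\Lambda=O(C+dk^2)$. Moreover,
$$\frac{\sqrt{2t_{\rm rel}(P)}}{1+\omega}\le\sqrt{t_{\rm rel}(Q)}\le(1+\omega)\sqrt{2t_{\rm rel}(P)}+\sqrt{72dk^2}.$$

*Proof.* Given $f$, let $\bar f(\sigma)$ be its average over $\xi\sim\nu$, and let $f_0(\sigma)$ be its value at $\xi=0$. Jensen's inequality, applied to spin moves between inner states, gives
$$\mathcal E_\mu(\bar f)\le2(1+\omega)\,\mathcal E_Q(f).\tag{6}$$

Join $(\sigma,y)$ to $(\sigma,\tilde X\sigma)$ by label moves that decrease $\|\xi\|$. This path has at most $k$ edges, each of conductance at least $\pi(\sigma,y)/(8d)$. Applying Cauchy–Schwarz and summing over $(\sigma,y)$ gives $\|f-f_0\|_\pi^2\le8dk^2\mathcal E_Q(f)$. Jensen's inequality gives $\|\bar f-f_0\|_\pi\le(1+\omega)\|f-f_0\|_\pi$. Hence
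$$\|f-\bar f\|_\pi^2\le72dk^2\,\mathcal E_Q(f).\tag{7}$$

By (5), $\pi_y$ is a bounded perturbation of an Ising model with interaction $J_0$. Its Glauber dynamics therefore has relaxation time at most $eC$. By concavity of the Dirichlet form in the measure,
$$\sum_yw_y\mathrm{Var}_{\pi_y}\bar f\le eC\sum_yw_y\mathcal E_{\pi_y}(\bar f)\le eC\,\mathcal E_{\pi^\sigma}(\bar f)\le eC(1+\omega)\,\mathcal E_\mu(\bar f).$$
Together with (6) and (7), this proves (A1).

The upper bound on $t_{\rm rel}(Q)$ follows from (6), (7) and
$$\sqrt{\mathrm{Var}_\pi f}\le\|f-\bar f\|_\pi+\sqrt{(1+\omega)\mathrm{Var}_\mu\bar f}.$$
For the lower bound, take $f$ depending only on $\sigma$. Then $\mathrm{Var}_\pi f\ge\mathrm{Var}_\mu f/(1+\omega)$ and $\mathcal E_Q(f)\le\frac12(1+\omega)\mathcal E_\mu(f)$. ∎

### D.2 Sampling the steps that change the label

If $\sigma_i=s$, a Glauber update at $i$ flips the spin with probability $1/(1+e^{\ell(\sigma)})$, where
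$$\ell(\sigma)=2s\Big(h_i+\sum_{j\ne i}J_{ij}\sigma_j\Big).$$
This probability can be exponentially small for typical $\sigma$, so we need a way to condition on the flip. Below, masses are measured relative to the partition function of $p_{J_0,0}$.

**Lemma D.2.** Let $\|g\|_\infty\le\mathrm{poly}(B)$, and put
$$\psi(\sigma)=\exp\Big(\tfrac12\langle\sigma,J_0\sigma\rangle+\langle g,\sigma\rangle\Big)\,\frac{\mathbf 1[\sigma_i=s]}{1+e^{\ell(\sigma)}} .$$
In time $\mathrm{poly}(B,\Gamma,1/\alpha)$ we can estimate the mass of $\psi$ and sample from its normalization, to accuracy $\alpha$ in the sense of (A2). The same holds without the last factor.

*Proof.* Without the last factor, the Glauber dynamics samples in time $C\cdot\mathrm{poly}(B)\log(2/\alpha)$. The mass is estimated by the standard telescoping product along the segment from $0$ to $g$, using $\mathrm{poly}(B)$ steps with bounded density ratios.

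Suppose $J_0=0$. Round the coefficients of $\ell$ to multiples of $1/n$, which changes $\psi$ by a factor at most $e$. The partial sums of the rounded form take $\mathrm{poly}(B)$ values. So dynamic programming computes the mass of the rounded measure and samples from it. Rejection sampling, together with an estimate of its acceptance rate, then corrects the rounding.

For general $J_0$, let $M=|g_i|+\sum_j|(J_0)_{ij}|$. For $\theta\in[0,1]$, define
$$\psi_\theta(\sigma)=\exp\Big(\tfrac12\langle\sigma,J_0\sigma\rangle+\langle g,\sigma\rangle+M(s\sigma_i-1)-\theta\ell(\sigma)\Big).$$
Its normalization $\nu_\theta$ is an Ising model with interaction $J_0$, and
$$\frac{\psi}{\psi_\theta}=\mathbf 1[\sigma_i=s]\,\frac{e^{\theta\ell}}{1+e^\ell}\le1 .$$
Under $\nu_\theta$, the event $\sigma_i=s$ has probability at least $\frac12$ given the other spins. Also, $\ell$ does not depend on $\sigma_i$.

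Restrict $\theta$ to $\{0,1/N,\dots,1\}$, where $N=\mathrm{poly}(B)$ is at least $2\max|\ell|$. Consecutive measures $\nu_\theta$ are then within a factor $e$ of each other. We claim that for some such $\theta$, rejection sampling from $\nu_\theta$ accepts with probability at least $e^{-4\Delta}/(16eC)$.

If $\nu_0(\ell\le0)\ge\frac12$, then $\theta=0$ accepts with probability at least $\frac18$. If $\nu_1(\ell\le0)<\frac12$, then $\theta=1$ does. Otherwise, take the first $\theta$ with $\nu_\theta(\ell\le0)\ge\frac12$. It also has $\nu_\theta(\ell>0)\ge1/(2e)$. A single flip changes $\ell$ by at most $4\Delta$. So the Poincaré inequality for $\mathbf 1[\ell\le0]$ gives
$$\frac1{4e}\le C\,\nu_\theta(-4\Delta\le\ell\le0).$$
On this event $e^{\theta\ell}/(1+e^\ell)\ge e^{-4\Delta}/2$, which proves the claim.

The acceptance probability is the mass of $\psi$ divided by the mass of $\psi_\theta$. We therefore estimate the masses of all the $\psi_\theta$ and use the smallest. Rejection sampling gives the samples, and its acceptance rate gives the mass of $\psi$. ∎

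### D.3 Proof of Theorem 1.2

We first verify (A2). A step out of label $y$ is either one of at most $2d$ label moves, or a spin flip specified by $(i,s)$. In both cases its type determines the new label. Once a label move is proposed, its probability lies in $[1/(1+e),1]$, because $3R\delta\le1$.

So by (5), each piece and each type of step has an unnormalized density covered by Lemma D.2. This holds up to an explicit constant and an explicit factor bounded above and below, which rejection sampling handles. Dividing by the total mass of the pieces gives $w$ and $\phi$. When several types of step share a pair of labels, we mix them according to their estimated masses. Thus (A2) holds with $\mathsf T=\mathrm{poly}(k,B,\Gamma)$.

For part 1, simulate directly if $t\le(B/\varepsilon)^{a'}$, where $a'$ is a large constant. Otherwise use Theorem C.1 to sample within $\varepsilon/4$ of $Q^{2t}(x,\cdot)$, where $x=(\sigma^0,\tilde X\sigma^0)$, and output the spins.

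Since $\pi(x)\ge\min\mu/k$, the chain visits only inner states except with probability $2tk\omega/\min\mu\le\varepsilon/4$. Up to this error, its spins make $T\sim\mathrm{Bin}(2t,\frac12)$ Glauber steps. By Lemma C.3 applied to $P$, replacing $T$ by $t$ costs $O(B^4/\sqrt t)\le\varepsilon/4$.

For part 2, halve the estimate from Theorem C.1. By Lemma D.1, the result differs from $t_{\rm rel}(P)$ by $O(\varepsilon\,t_{\rm rel}(P)+(C+dk^2)/\varepsilon)$. Rescaling $\varepsilon$ by a constant completes the proof. ∎

**Remark D.3 (Negative parts of small trace).** Suppose $J_0=J_+-J_-$, where $0\preceq J_+\preceq(1-1/c)I$, $J_-\succeq0$ and $\mathrm{Tr}\,J_-=\tau$. Then Theorem 1.2 applies with $C=n\exp(O(c^2(1+\tau)^2))$. Mixing bounds of this kind appear in [AKV]; we include the short argument.

By [KLR, Corollary B.2], each model $p_{sJ_0,g}$ with $s\in[0,1]$ has density at most $e^{c\tau+1}$ with respect to some $p_{sJ_+,g'}$. By Theorem 2.1, all tilts of the latter have covariance at most $cI$. So its centered unit linear forms $Z$ are subgaussian and satisfy $\mathbb Ee^{Z^2/4c}\le\sqrt2$. Changing measure and applying Jensen's inequality bounds the covariance of $p_{sJ_0,g}$ by $\alpha I$, where $\alpha=4c(c\tau+2)$.

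By [CE, Theorem 49], such a covariance bound for all $s\in[0,1]$ and all $g$ implies $t_{\rm rel}(J_0,g)\le n\exp(O(1+\alpha\|J_0\|_{\rm op}))$. Since $\|J_0\|_{\rm op}\le1+\tau$, the stated value of $C$ follows.
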